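# State-wise Constrained Planning over Exponentially Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-critical tasks often require the expected cost to stay within a budget at every step. This gives one constraint per step, so direct methods take time polynomial in the horizon $H$. We determine the cost of approximate planning in a known, finite, time-invariant Markov decision process (MDP) with $n$ states, when $H$ is written in binary and policies may read the clock. We assume no mixing, aperiodicity or discounting.

In time $\exp(O(\sqrt{n\log n}))\cdot\mathrm{poly}(\text{input size},1/\varepsilon)$, we either detect infeasibility or compute a policy that meets every constraint at every step up to $\varepsilon$ and has normalized return within $\varepsilon$ of the optimum. For inverse-polynomial $\varepsilon$, the exponent is optimal under the Exponential Time Hypothesis, and the decision problem is PSPACE-complete. These results also hold for unconstrained MDPs with a terminal reward.

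The difficulty comes from exact timing. If there is no terminal reward and each time interval is allowed an additional total excess of $O(n/\varepsilon)$, polynomial time suffices for every MDP. The factor $n$ cannot be lowered to $n^{1-\delta}$ unless $\mathrm P=\mathrm{PSPACE}$.

## 1 Introduction

A policy that is safe on average can still be dangerous at particular moments. Zhao et al. (2024) therefore study the *state-wise constrained MDP* (SCMDP), which bounds the expected cost at every step. They estimate that solving it directly takes time at least quadratic in $H$, and they pass to a single constraint on the expected maximum cost.

That replacement can be very conservative. If a unit cost occurs independently at each step with probability $w>0$, the state-wise budget $w$ is met, while the expected maximum tends to one. Moreover, their estimate describes a generic solver and is not a lower bound. It leaves open whether the $H$ constraints are really what makes the problem hard.

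We answer this question for approximate planning in known finite MDPs.

1. **The horizon costs only a polylogarithmic factor.** Every SCMDP can be solved to accuracy $\varepsilon$ in time $\exp(O(\sqrt{n\log n}))\cdot\mathrm{poly}(\text{size},1/\varepsilon)$, where the size includes $\log H$ (Theorem 1).
2. **A small timing tolerance gives polynomial time.** Without a terminal reward, it suffices to enforce the constraints on averages over all windows of $O(n/\varepsilon^2)$ steps. This length does not depend on $H$ (Theorem 2).
3. **Both dependences on $n$ are essentially optimal.** This holds for inverse-polynomial accuracy, under standard complexity assumptions (Theorem 3).

The key insight is that an MDP has a single period $p\le\exp(O(\sqrt{n\log n}))$ that serves all policies and all time scales up to $H$. The transitions that a policy can use often are connected to one fixed family of disjoint cycles, and $p$ is the least common multiple of their lengths. This lets us round a linear program on a coarse time grid into a policy that is accurate at every step.

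## 2 Related Work

### 2.1 State-wise Safety

Cumulative constraints are treated by Altman (1999) and Achiam et al. (2017). El Chamie and Açıkmeşe (2015) constrain the state distribution at every step and solve one linear program per step.

In verification, the corresponding problem is called distributional safety. Akshay, Genest and Vyas (2018) settle versions in which the initial distribution is quantified. Akshay et al. (2023) give sound but incomplete methods for a given initial distribution. Akshay et al. (2026) prove hardness of approximation for an entropy objective.

### 2.2 Long Horizons

Papadimitriou and Tsitsiklis (1987) raised the complexity of MDPs with a binary horizon, and Tseng (1990) gave a faster algorithm under a stability condition. The closest results to ours are exact ones. Balaji et al. (2019) prove that finding an optimal action is EXPTIME-complete. Doyen, Massart and Shirmohammadi (2014) prove PSPACE-completeness for reaching a target at an exact time with probability one. Neither statement provides an inverse-polynomial gap.

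### 2.3 Borrowed Techniques

Coarse time grids followed by averaging appear for deterministic network flows in Fleischer and Skutella (2007). Our total variance argument is in the spirit of Azar, Munos and Kappen (2013). Prime-length cycles and the quantity $\exp(\sqrt{n\ln n})$ are classical for unary automata (Stockmeyer and Meyer, 1973; Chrobak, 1986). Condon et al. (1997) use interactive proofs for the inapproximability of stochastic problems.

## 3 Problem Formulation

### 3.1 Preliminaries

An MDP has $n\ge2$ states, finitely many actions, a transition kernel $P$ and an initial law $\mu$. Time runs over $0,\dots,H$. Policies may be randomized and history-dependent. We write $x_t^\pi$ for the law of $(s_t,a_t)$ and $|\cdot|$ for the $\ell_1$ norm. For a vector $y$ on state-action pairs, put
$$By(s)=\sum_a y(s,a),\qquad y[s,s']=\sum_a y(s,a)P(s'|s,a),$$
$$Py(s')=\sum_s y[s,s'],\qquad \partial y=Py-By.$$
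We call $y[s,s']$ the *flow* on the edge $(s,s')$.

Every policy satisfies $Bx_0=\mu$ and $Bx_{t+1}=Px_t$. Conversely, every nonnegative solution is realized by the Markov policy $\pi_t(a|s)\propto x_t(s,a)$. Where the normalizer vanishes, we use a fixed action.

### 3.2 State-wise Constrained Markov Decision Process

We are given a reward $R$, a terminal reward $R^{\rm f}$ and costs $C_1,\dots,C_m$, all mapping state-action pairs to $[0,1]$. We are also given budgets $w_i\in[0,1]$ and $\gamma\in(0,1]$. Put $\omega_t=\gamma^t/\sum_{k=0}^H\gamma^k$ for $t\le H$, and $\omega_t=0$ afterwards. The problem is
$$\max_\pi\ \mathcal J(\pi)=\sum_t\omega_t\langle R,x_t^\pi\rangle+\langle R^{\rm f},x_H^\pi\rangle
\quad\text{s.t.}\quad \langle C_i,x_t^\pi\rangle\le w_i\ \ \text{for all } i \text{ and } t\le H.\tag{1}$$

Its value is $\mathrm{OPT}$, which is $-\infty$ if (1) is infeasible. All data are rational, and *size* means their binary length, including that of $H$. Zhao et al. (2024) optimize over stationary policies, which our comparison class contains.

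An algorithm *solves (1) to accuracy $\varepsilon$* if it either correctly reports infeasibility or returns a policy with
$$\mathcal J(\pi)\ge\mathrm{OPT}-\varepsilon,\qquad \langle C_i,x_t^\pi\rangle\le w_i+\varepsilon\quad\text{for all } i \text{ and } t\le H.$$
A policy is returned as a program that computes each action distribution within the algorithm's own time bound.

### 3.3 The Period of a Markov Decision Process

Let $L=\lceil\log_2(H+2)\rceil$. A *scale* is one of the numbers $1,2,4,\dots,2^L$. The *capacity* of an edge at scale $T$ is
$$c_T(s,s')=\max\{y[s,s']:\ y\ge0,\ |y|\le1,\ |\partial y|\le1/T\}.\tag{2}$$
Rescaling $y$ shows that
$$(T'/T)\,c_{T'}\le c_T\le c_{T'}\qquad(T'\le T).\tag{3}$$

A simple directed cycle, possibly a self-loop, is *$T$-sustainable* if all its edges have $c_T\ge1/(2n^3)$. Go through the scales in decreasing order. At scale $T$, keep selecting $T$-sustainable cycles that are vertex-disjoint from all cycles selected so far, until none remains.

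The *period* $p$ is the least common multiple of the selected lengths. It is computable in polynomial time. The lengths sum to at most $n$, so Landau's theorem (1903) gives
$$p\le\exp\big((1+o(1))\sqrt{n\ln n}\big).$$
By the construction and (3), **every $T$-sustainable cycle meets a selected $T$-sustainable cycle**.

Given a scale $T$ and a threshold $\Lambda\ge1$, we use three terms.

- An edge is *heavy* if $c_T\ge\Lambda/T$.
- A state is *anchored* if heavy edges, taken in either direction, join it to a selected cycle whose edges are all heavy.
- An edge is *regular* if it is heavy and its endpoints are anchored.

Let $\mathrm{irr}_T(y)$ be the total flow of $y$ on edges that are not regular.

**Proposition 1 (Few Irregular Transitions).** *For every $y\ge0$,*
$$\mathrm{irr}_T(y)\le9n^5\Lambda^2\max\{|y|/T,\ |\partial y|\}.$$

The proof is in Appendix A. In particular, in any $T$ consecutive steps, every policy makes only $O(n^5\Lambda^2)$ irregular transitions in expectation.

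## 4 Condensed State-wise Planning

Group time into blocks of $b$ steps. A *segment* is a tuple $F=(F^0,\dots,F^{b-1})$ of nonnegative state-action vectors with $BF^{j+1}=PF^j$. Segments form a polyhedral cone. Write
$$\mathrm{in}\,F=BF^0,\quad \mathrm{out}\,F=PF^{b-1},\quad F^\Sigma=\sum_jF^j,\quad DF=\mathrm{out}\,F-\mathrm{in}\,F=\partial F^\Sigma.$$

The blocks are numbered $0,\dots,U$, where $U=\lfloor H/b\rfloor$. Let $d(v)=\max\{0,\min(v,U-v)\}$. For a small $\zeta>0$, set
$$u_0=0,\qquad \Delta_k=1+\lfloor\zeta d(u_k)\rfloor,\qquad u_{k+1}=u_k+\Delta_k,$$
until $u_K=U$. The *cells* $I_k=\{u_k,\dots,u_k+\Delta_k-1\}$ partition the blocks. Their lengths grow and then shrink geometrically, so $K=O(L/\zeta)$.

For each cell, the condensed program has a state distribution $\nu_k$ and a segment $f_k$. Write $F_v=f_k$ if $v$ is the last block of $I_k$, and $F_v=0$ otherwise. The program is
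$$\begin{aligned}
\max\quad&\sum_{v,j}\omega_{bv+j}\langle R,F_v^j\rangle+\langle R^{\rm f},F_U^{H-bU}\rangle\\
\text{s.t.}\quad&\nu_0=\mu,\qquad \nu_{k+1}=\nu_k+Df_k\ \ (k<K),\qquad \mathrm{in}\,f_K=\nu_K,\\
&0\le\sum_{l<k}(\mathrm{in}\,f_l-\Delta_l\nu_l)\le(\Delta_k-1)\nu_k\qquad(k\le K),\\
&\langle C_i-w_i,F_v^j\rangle\le0\qquad(bv+j\le H).
\end{aligned}\tag{4}$$
Only $K+1$ of the $F_v$ occur. The middle constraint says that the flows and the distributions agree, up to one cell, on the time spent in each state.

### Theoretical Guarantees

**Theorem 1 (Safety at Every Step).** *Every instance of (1) can be solved to accuracy $\varepsilon$, with a randomized Markov policy, in time*
$$\mathrm{poly}(p,\text{size},1/\varepsilon)\ \le\ \exp\big(O(\sqrt{n\log n})\big)\,\mathrm{poly}(\text{size},1/\varepsilon).$$
*If $m=0$, the algorithm also computes $\mathrm{OPT}$ within $\varepsilon$.*

Suppose some policy meets all constraints with a known margin $\sigma>0$. Mixing it with an optimal policy shows that lowering the budgets by $\varepsilon\sigma$ costs at most $2\varepsilon$. Solving the tightened problem to accuracy $\varepsilon\sigma$ then gives an exactly feasible policy with return at least $\mathrm{OPT}-3\varepsilon$.

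**Theorem 2 (Polynomial Time with Bounded Bursts).** *Suppose $R^{\rm f}=0$. In time $\mathrm{poly}(\text{size},1/\varepsilon)$, one can either correctly report that (1) is infeasible or return a policy with $\mathcal J(\pi)\ge\mathrm{OPT}-\varepsilon$ and*
$$\sum_{t\in I}\big(\langle C_i,x_t^\pi\rangle-w_i\big)\le\varepsilon|I|+O(n/\varepsilon)$$
*for every $i$ and every interval $I\subseteq\{0,\dots,H\}$. The implied constant is absolute.*

For the lower bounds, consider two promise problems with $1/\varepsilon$ written in unary.

- **Gap-Safety.** There is one cost, with values in $\{0,1\}$. Distinguish feasibility from the case that every policy exceeds $w+\varepsilon$ at some step.
- **Gap-Value.** Here $m=0$, $R=0$, and $R^{\rm f}$ indicates a target set of states. Distinguish $\mathrm{OPT}\ge\theta$ from $\mathrm{OPT}<\theta-\varepsilon$.

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT on $v$ variables has no $O(2^{cv})$-time algorithm.

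**Theorem 3 (Lower Bounds).**

1. *Under ETH, neither problem is solvable in time $\exp(o(\sqrt{n\log n}))\,\mathrm{poly}(\text{size},1/\varepsilon)$.*
2. *Both problems are PSPACE-complete.*
3. *Unless $\mathrm P=\mathrm{PSPACE}$, the term $O(n/\varepsilon)$ in Theorem 2 cannot be replaced by $n^{1-\delta}\mathrm{poly}(1/\varepsilon)$ for any $\delta>0$.*

The three theorems are proved in Appendices C, D and E.

## 5 Implementation

We prove the guarantees with error $O(\varepsilon)$, after which $\varepsilon$ is rescaled. We assume that $1/\varepsilon$ is a sufficiently large integer. In this section and Appendices A–D, all constants in $O(\cdot)$ are absolute.

**Parameters.** Theorem 1 uses *exact mode*, with $b=p$ and $W=0$. Theorem 2 uses *jittered mode*, with $b=1$, $W=n/\varepsilon$ and $t_0=W/\varepsilon$. In jittered mode we assume $H>t_0+W$, since otherwise the ordinary linear program for (1) has polynomial size. In both modes, put
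$$N=\frac{nL}{\varepsilon},\quad \beta=\frac{\varepsilon}{bL},\quad \Lambda=\frac{n^4N^2bL}{\beta\varepsilon^2},\quad \eta=\frac{\varepsilon}{b(1+W)n^5\Lambda^2NL},\quad \zeta=\frac{\varepsilon\eta^2}{L}.$$
Solve (4), and report infeasibility if it has no solution.

**Smoothing.** Let $U'=U-W$. For $0\le u\le U'$, put
$$d'(u)=\min(u,U'-u),\qquad W_u=W+\eta d'(u),\qquad \psi_u=u+\xi W_u\in[0,U],$$
where $\xi$ has density $30\xi^2(1-\xi)^2$ on $[0,1]$. Define
$$\kappa_u(v)=\mathbb E\,(1-|\psi_u-v|)_+,\qquad Z_u=\sum_v\kappa_u(v)F_v,\qquad z_{bu+j}=Z_u^j.$$
Each $\kappa_u$ is a probability distribution on $\{0,\dots,U\}$.

**Background flow.** Let $h_T$ be the average, over the $n^2$ edges, of maximizers in (2). Then
$$|h_T|\le1,\qquad |\partial h_T|\le1/T,\qquad h_T[s,s']\ge c_T(s,s')/n^2.$$
Let $T_u$ be the largest scale not exceeding $1+d'(u)$. A *stage* is a maximal interval of blocks on which $T_u$ has a constant value $T$. There are $O(L)$ stages, and each has at most $2T$ blocks. The *rounded policy* is
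$$\pi_t(a|s)\propto\tilde z_t(s,a),\qquad \tilde z_{bu+j}=z_{bu+j}+\beta h_{T_u}.\tag{5}$$

**Output.** In exact mode, return (5). In jittered mode, first draw $t_0+\sigma$ from $\kappa_{t_0}$, so that $0\le\sigma\le W+1$. At times $t<t_0+\sigma$, act in proportion to $F_t$. At later times, use $\pi_{t-\sigma}$ while it is defined, and a fixed action afterwards.

**Running time.** All parameters and their reciprocals are polynomially bounded in $b,n,L,1/\varepsilon$. The total mass of the $F_v^j$ in (4) is $b(U+1)$. It therefore suffices to compute the coefficients $\omega_t$ within $\varepsilon/(H+b)$, by repeated squaring with rounding. Each $\kappa_u(v)$ is the integral of a rational piecewise polynomial, and each $Z_u$ has at most $K+1$ terms. Solving (4) and evaluating the policy thus take time $\mathrm{poly}(b,\text{size},1/\varepsilon)$.

## 6 Conclusion and Future Work

In a known finite MDP, the number of state-wise constraints contributes only a polylogarithmic factor to the cost of approximate planning. The expensive requirement is exact timing. Under ETH it costs $\exp(\Theta(\sqrt{n\log n}))$ at inverse-polynomial accuracy. Without a terminal reward, a burst allowance of $O(n/\varepsilon)$ removes that cost.

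**Limitations and future work.** The polynomial exponents are large, and we report no experiments. The policies depend on time, the errors are additive, and the constraints hold in expectation. We do not treat unknown models or continuous states, and we do not determine the complexity for fixed $\varepsilon$.

## A Proof for Proposition 1

By homogeneity, assume $|y|\le T$ and $|\partial y|\le1$. Then $y/T$ is feasible in (2), so the non-heavy edges carry total flow at most $n^2\Lambda$.

Let $y'$ be the restriction of $y$ to unanchored states, and put $Y=|y'|$. Then $\mathrm{irr}_T(y)\le n^2\Lambda+Y$. No heavy edge joins an anchored state to an unanchored one, so
$$|\partial y'|\le1+n^2\Lambda\le2n^2\Lambda.$$

Suppose $Y\ge8n^5\Lambda^2$. By flow decomposition, the edge flow of $y'$ is a sum of at most $n^2$ weighted simple cycles and of simple paths with total weight $|\partial y'|/2$. The paths account for total edge flow at most $n^3\Lambda\le Y/2$. Hence some cycle has weight at least $Y/(2n^3)$. Its states have positive outflow in $y'$, so they are unanchored.

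Let $T'$ be the largest power of two not exceeding $Y/(2n^2\Lambda)$. Then $1\le T'\le T$, and $y'/Y$ shows that this cycle is $T'$-sustainable. It therefore meets a selected $T'$-sustainable cycle. By (3), every edge of the selected cycle has
$$c_T\ge\frac{T'}{2n^3T}\ge\frac{Y}{8n^5\Lambda T}\ge\frac{\Lambda}{T}.$$
Thus the common state is anchored, a contradiction. ∎

## B Preliminaries

We use the following consequence of Abel summation. If $\sum_{v\le k}\alpha_v\le c(k+1)$ for all $k$, and $\lambda_v\ge0$ is nonincreasing and finitely supported, then
$$\sum_v\lambda_v\alpha_v\le c\sum_v\lambda_v.\tag{6}$$

**Lemma 1 (Relaxation).** *If (1) is feasible, then (4) is feasible and has value at least $\mathrm{OPT}-\zeta$.*

*Proof.* Extend a feasible policy arbitrarily beyond $H$, and let $X_v=(x_{bv},\dots,x_{bv+b-1})$. With $\tau_k$ uniform on $I_k$, set
$$\nu_k=\mathbb E\,\mathrm{in}\,X_{\tau_k},\qquad f_k=\mathbb E\sum_{\tau_k\le v<\tau_{k+1}}X_v\ \ (k<K),\qquad f_K=X_U.$$
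The equalities in (4) follow by telescoping, and the cost constraints follow by linearity. The middle constraint holds because
$$\sum_{l<k}(\mathrm{in}\,f_l-\Delta_l\nu_l)=\sum_{v\in I_k}\Pr(\tau_k>v)\,\mathrm{in}\,X_v$$
and $\Pr(\tau_k>v)\le1-1/\Delta_k$.

If $v'\in I_k$, then $\sum_{v<v'}F_v\ge\sum_{v<u_k}X_v$ and $v'-u_k\le\zeta v'$. Hence $\sum_{v<v'}\langle R,X_v^j-F_v^j\rangle\le\zeta v'$. The sums over all blocks agree, as do the terminal rewards. Apply (6) for each $j$, with $\lambda_v=\omega_{bv+j}$. ∎

Now fix any solution of (4). Put $M_v=\nu_k$ for $v\in I_k$, and $M_{U+1}=\mathrm{out}\,f_K$. These are probability distributions, and
$$M_{v+1}-M_v=DF_v\qquad(0\le v\le U).\tag{7}$$
For $0\le v\le U+1$, let $G_v=\sum_{v'<v}(\mathrm{in}\,F_{v'}-M_{v'})$.

**Lemma 2 (Bookkeeping).** *We have $|G_v|\le\Delta_k-1\le2\zeta d(v)$ for $v\in I_k$, and $G_{U+1}=0$. Consequently,*
$$\sum_{v'\le v<v''}|\mathrm{in}\,F_v|\le v''-v'+2\zeta\big(d(v')+d(v'')\big).\tag{8}$$

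*Proof.* For $v\in I_k$, we have $G_v=G_{u_k}-(v-u_k)\nu_k$. By (4), this lies entrywise between $\pm(\Delta_k-1)\nu_k$. Also $d(v)\ge(1-\zeta)d(u_k)$. Finally, $G_{U+1}=G_U=0$. Summing the coordinates of $G_{v''}-G_{v'}$ gives (8). ∎

The initial cells are singletons, so $G_v$ vanishes there. In exact mode, this gives $\mathrm{in}\,Z_0=\mu$. In jittered mode, $\zeta(t_0+W+2)<1$, so $F_0,\dots,F_{t_0+W+1}$ are the exact laws of a policy started from $\mu$. In both modes, $\mathrm{in}\,Z_0$ is a probability distribution.

Let $\varrho_j$ be the continuous function with $\varrho_j(0)=0$ and slope $\langle R,F_v^j\rangle$ on $[v,v+1]$.

**Lemma 3 (Smoothing).** *For $u<U'$, one can write $\mathrm{in}\,Z_{u+1}-\mathrm{out}\,Z_u=r_u+q_u$ so that the following hold.*

- *(a) $\sum_u|q_u|=O(\varepsilon)$ and $|r_u|=O(\min\{\eta,1/T_u\})$.*
- *(b) In jittered mode, $\sum_u|r_{u+1}-r_u|=O(1/W)$.*
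- *(c) $r_u=\pm De_u$ for segments $e_u$ with $\sum_u\mathrm{irr}_{T_u}(e_u^\Sigma)=O(\varepsilon)$.*

*Moreover, for $0\le k'\le k\le U'$,*
$$\sum_{u=k'}^k\langle R,Z_u^j\rangle\ge\varrho_j(k+1)-\varrho_j(k'+W_{k'})-O\big(\eta(k+1+W)\big).\tag{9}$$

*Proof.* Let $\kappa(x,w)$ be the sequence $v\mapsto\mathbb E(1-|x+\xi w-v|)_+$, so that $\kappa_u=\kappa(u,W_u)$. It is 2-Lipschitz in each argument in the $\ell_1$ norm. The density of $\xi$, extended by zero, has a Lipschitz derivative. Differentiating the density of $x+\xi w$ therefore shows that the first derivatives of $\kappa$ have norm $O(1/w)$ and the second derivatives have norm $O(1/w^2)$.

By (7), both $\mathrm{in}\,F_v-M_v$ and $\mathrm{out}\,F_v-M_{v+1}$ equal $G_{v+1}-G_v$. The decomposition thus holds with
$$r_u=\sum_v\big(\kappa(u+1,W_{u+1})-\kappa(u+1,W_u)\big)(v)\,M_v,$$
$$q_u=\sum_v(\kappa_{u+1}-\kappa_u)(v)\,(G_{v+1}-G_v).$$

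(a) Since $|W_{u+1}-W_u|\le\eta$, we have $|r_u|=O(\eta/(1+W_u))$. This gives the stated bound on $r_u$.

After summation by parts, the coefficients of the $G_v$ in $q_u$ form a second difference of $\kappa$, with norm $O((1+W_u)^{-2})$. They are supported on $[u,u+W_u+4]$, where Lemma 2 gives $|G_v|=O(\zeta(1+W_u)/\eta)$. As $\sum_u(1+W_u)^{-1}=O(L/\eta)$, we obtain $\sum_u|q_u|=O(\zeta L/\eta^2)=O(\varepsilon)$.

(b) For all but two values of $u$, consecutive increments of $W_u$ equal the same number $\pm\eta$. The coefficients of $r_{u+1}-r_u$ then form a second difference with increments $(0,\pm\eta)$ and $(1,\pm\eta)$. Its norm is $O(\eta/W_u^2)$, and these bounds sum to $O(1/W)$. Each exceptional term is $O(\eta/W)$.

(c) Interpolate $M_v$ linearly. Then $r_u=\mathbb E[M(\psi_{u+1})-M(\psi_u+1)]$. Let $\mathcal I_u$ be the interval between these two arguments. Its length is at most $\eta$, and its orientation does not depend on $\xi$. By (7), $r_u=\pm De_u$, where
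$$e_u=\sum_v\mathbb E\,\mathrm{length}\big(\mathcal I_u\cap[v,v+1]\big)\,F_v.$$
Consecutive $\psi_u$ are at least $1/2$ apart, so at most five intervals $\mathcal I_u$ meet $[v,v+1]$. The coefficients of $F_v$, summed over $u$, are therefore at most $5\eta$.

The $e_u$ of a stage of scale $T$ involve only an interval of $O(T+W)$ blocks, on which $d(v)=O(T+W)$. Let $y$ be the sum of $F_v^\Sigma$ over this interval. By (7) and (8), $|\partial y|\le2$ and $|y|=O(b(T+W))$. Proposition 1 bounds the contribution of the stage by
$$5\eta\,\mathrm{irr}_T(y)=O\big(\eta b(1+W)n^5\Lambda^2\big).$$
Summing over the $O(L)$ stages proves (c).

Finally, $\langle R,Z_u^j\rangle=\mathbb E[\varrho_j(\psi_u+1)-\varrho_j(\psi_u)]$. By telescoping, the left side of (9) is at least
$$\mathbb E[\varrho_j(\psi_k+1)-\varrho_j(\psi_{k'})]-\sum_{u<k}|\mathrm{in}\,e_u|.$$
Now use the monotonicity of $\varrho_j$, the coefficient bound $5\eta$, and (8). ∎

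The norms $|r_u|$ can sum to order $L$, so the triangle inequality is not enough. The next lemma uses the background flow to show that these residuals have little effect.

**Lemma 4 (Tracking).** *Run the rounded policy (5) from the law $\mathrm{in}\,Z_0$. In either mode, its laws satisfy $|x_t-z_t|=O(\varepsilon)$ for every $t<b(U'+1)$.*

*Proof.* Put $\rho_0=B\tilde z_0-\mathrm{in}\,Z_0$, and $\rho_t=B\tilde z_t-P\tilde z_{t-1}$ for $t\ge1$. The background contributes total norm $O(\beta b)$ per stage. Hence $\rho$ consists of the terms $r_u$ at times $b(u+1)$ and a remainder of total norm $O(\varepsilon)$. Each $r_u$ has coordinate sum zero, so $|\tilde z_t|\le2$.

Fix a time $t^*$. For functions $g_0,\dots,g_{t^*}$ from states to $[0,1]$, define
$$\Phi(g)=\sum_{t\le t^*}\langle\rho_t,g_t\rangle,\qquad \mathcal E(g)=\sum_{t<t^*}\sum_{s,s'}\tilde z_t[s,s']\big(g_{t+1}(s')-g_t(s)\big)^2.$$
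Steps 1–3 prove that
$$|\Phi(g)|\le O(\varepsilon)\big(1+\sqrt{\mathcal E(g)}\big).\tag{10}$$
Only the terms $\langle r_u,g_{b(u+1)}\rangle$ need attention.

*Step 1: grouping.* In each stage, the indices $u$ that occur in $\Phi$ form an interval. Discard its first $n$ and last $n$ indices. Cut the rest into groups of $N$ consecutive indices, and discard any incomplete group. The discarded terms contribute $O(\eta NL)=O(\varepsilon)$.

A group $\Gamma=\{\bar u,\dots,\bar u+N-1\}$ has a *core* $[b\bar u,b(\bar u+N)]$ and a *window* $[b(\bar u-n),b(\bar u+N+n)]$. Every transition in the window lies in the same stage and ends by time $t^*$.

Let $T$ be the scale of the stage, and let $\mathcal E_\Gamma$ be the part of $\mathcal E(g)$ inside the window. Since $N\ge n$,
$$\sum_\Gamma\mathcal E_\Gamma\le3\mathcal E(g),\qquad \sum_\Gamma N/T=O(L).\tag{11}$$

Write $g_t=\int_0^1\chi_t\,d\theta$, where $\chi_t=\mathbf 1\{g_t>\theta\}$. Call the level $\theta$ *clean* for $\Gamma$ if $\chi_{t+1}(s')=\chi_t(s)$ for every heavy edge $(s,s')$ and every transition in the window.

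*Step 2: levels that are not clean.* The measure of these levels is at most the sum of $|g_{t+1}(s')-g_t(s)|$ over at most $3bNn^2$ pairs of a time and a heavy edge. Each pair has $\tilde z_t[s,s']\ge\beta\Lambda/(n^2T)$. By Cauchy–Schwarz, the measure is at most
$$n^2\sqrt{3bNT\mathcal E_\Gamma/(\beta\Lambda)}.$$
At any level, the group contributes $O(N/T)$, by Lemma 3(a). By (11) and Cauchy–Schwarz again, the total is
$$O\Big(n^2N\sqrt{\tfrac{b}{\beta\Lambda}}\Big)\sum_\Gamma\sqrt{\tfrac NT\,\mathcal E_\Gamma}
=O\Big(n^2N\sqrt{\tfrac{bL}{\beta\Lambda}}\Big)\sqrt{\mathcal E(g)}=O(\varepsilon)\sqrt{\mathcal E(g)}.$$

*Step 3: clean levels.* In each anchored component, fix a selected cycle with heavy edges, and let $\ell$ be its length. A state $s$ of the component is joined to a state $c$ of that cycle by fewer than $n$ heavy edges. Hence $\chi_t(s)=\chi_{t+j}(c)$ throughout the core, for a fixed $j$ with $|j|<n$. Going around the cycle shows that **$t\mapsto\chi_t(s)$ has period $\ell$ on the core**.

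In exact mode, $\ell$ divides $b=p$. After normalization, a nonzero segment $e_u$ gives the marginal laws of a random path $s_0,\dots,s_p$. If this path uses only regular edges, then
$$\chi_{p(u+1)}(s_p)=\chi_{pu}(s_0)=\chi_{p(u+1)}(s_0).$$
A union bound gives $|\langle r_u,\chi_{p(u+1)}\rangle|\le\mathrm{irr}_T(e_u^\Sigma)$. By Lemma 3(c), the total is $O(\varepsilon)$.

In jittered mode, let $\bar\chi(s)$ be the mean of $\chi_t(s)$ over one period, for anchored $s$. It has the same value at both ends of a regular edge. Put $\hat\chi_t=\chi_t-\bar\chi$ on anchored states, and $\hat\chi_t=0$ elsewhere. The function $\chi_t-\hat\chi_t$ takes values in $[0,1]$ and agrees at both ends of every regular edge. Therefore
$$|\langle r_u,\chi_{u+1}-\hat\chi_{u+1}\rangle|\le\mathrm{irr}_T(e_u^\Sigma).$$
The sum of $\hat\chi_t(s)$ over any interval of the core is at most $n$ in absolute value. Abel summation gives
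$$\Big|\sum_{u\in\Gamma}\langle r_u,\hat\chi_{u+1}\rangle\Big|\le O(n/T)+n\sum_{u,u+1\in\Gamma}|r_{u+1}-r_u|.$$
By (11) and Lemma 3(b,c), the total is $O(\varepsilon+nL/N+n/W)=O(\varepsilon)$. This proves (10).

*Step 4: total variance.* Let $\varphi$ map state-action pairs to $[0,1]$. Let $V_t(s)$ be the expected value of $\varphi(s_{t^*},a_{t^*})$ when (5) is started from $s$ at time $t$. Since $\langle B\tilde z_t,V_t\rangle=\langle P\tilde z_t,V_{t+1}\rangle$, telescoping gives
$$\langle\tilde z_{t^*}-x_{t^*},\varphi\rangle=\Phi(V).$$
Because $V_t$ is the conditional mean of $V_{t+1}$,
$$\begin{aligned}
\mathcal E(V)&=\sum_{t<t^*}\big(\langle P\tilde z_t,V_{t+1}^2\rangle-\langle B\tilde z_t,V_t^2\rangle\big)\\
&=\langle B\tilde z_{t^*},V_{t^*}^2\rangle-\langle\mathrm{in}\,Z_0,V_0^2\rangle-\Phi(V^2).
\end{aligned}$$
Apply (10) to $V^2$ and use $\mathcal E(V^2)\le4\mathcal E(V)$. This yields $\mathcal E(V)\le2+O(\varepsilon)(1+\sqrt{\mathcal E(V)})$, so $\mathcal E(V)=O(1)$.

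Applying (10) to $V$ now gives $|\Phi(V)|=O(\varepsilon)$. Since $\varphi$ is arbitrary and $|\tilde z_t-z_t|\le\beta$, the lemma follows. ∎

## C Proof for Theorem 1

Use exact mode. By Lemma 1, a report of infeasibility is correct. Otherwise, Lemma 4 applies from $\mathrm{in}\,Z_0=\mu$.

All components of $F_v$ satisfy the cost constraints when $v<U$. For $u<U$, we have $\psi_u\le U-1+\eta$, so $\kappa_u(U)\le\eta$. Also $Z_U=F_U$, whose components have mass one. Hence $\langle C_i-w_i,z_t\rangle\le\eta$ for all $t\le H$. Lemma 4 gives $\langle C_i,x_t\rangle\le w_i+O(\varepsilon)$.

With $k'=W=0$, inequality (9) says that
$$\sum_{v\le k}\langle R,F_v^j-Z_v^j\rangle\le O(\eta)(k+1).$$
Moreover, $z_H=F_U^{H-bU}$. By (6) and Lemma 4, $\mathcal J(\pi)$ is at least the value of (4) minus $O(\varepsilon)$. By Lemma 1, it is at least $\mathrm{OPT}-O(\varepsilon)$.

If $m=0$, then $\mathcal J(\pi)\le\mathrm{OPT}$, so the value of (4) is within $O(\varepsilon)$ of $\mathrm{OPT}$. The running time was established in Section 5. ∎

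## D Proof for Theorem 2

Use jittered mode, and let $x_t^{\rm out}$ denote the laws of the returned policy. Reports of infeasibility are again correct by Lemma 1.

By the remark after Lemma 2, $x_t^{\rm out}=F_t$ for $t<t_0$, and the state at the random time $t_0+\sigma$ has law $\mathrm{in}\,Z_{t_0}$. Markov kernels do not increase $\ell_1$ distance. Lemma 4 therefore shows that $(s_{u+\sigma},a_{u+\sigma})$ has law within $O(\varepsilon)$ of $z_u$, for $t_0\le u<U'$. Also $\langle C_i-w_i,z_u\rangle\le0$.

**Safety.** Times before $t_0$ have no excess. Consider an interval $[t',t'']$ with $t'\ge t_0$. The times $u+\sigma$ with $t'\le u\le t''-W-1$ lie in this interval and cover all but at most $W+1$ of its points. Its total expected excess is thus at most $O(\varepsilon)(t''-t'+1)+W+1$.

**Return.** We claim that, for every $k\le H$,
$$\sum_{t\le k}\langle R,x_t^{\rm out}\rangle\ge\varrho_0(k+1)-O(\varepsilon)(k+1).$$
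For $k<t_0$, there is no error. For $k\ge t_0$, the left side is at least
$$\varrho_0(t_0)+\sum_{u=t_0}^{k-W-1}\langle R,z_u\rangle-O(\varepsilon)(k+1).$$
By (8), and by (9) when the sum is nonempty, this is at least $\varrho_0(k+1)-O(W)-O(\varepsilon)(k+1)$. Since $W\le\varepsilon k$, the claim follows.

Now (6) and Lemma 1 give return at least $\mathrm{OPT}-O(\varepsilon)$. The running time is polynomial because $b=1$. ∎

## E Proof for Theorem 3

States below may have different action sets. Duplicating actions makes them equal.

### E.1 Two Gadgets

**Audits.** A *dial* for a prime $q$ is a deterministic cycle on $\mathbb Z_q$ whose position increases by one at each step. Position $0$ is a target. To *audit* a claim $t\equiv a\pmod q$ at time $t<H$, move to position $a+1-H$. The position at time $H$ is $a-t$, which is a target exactly when the claim is true.

**From value to safety.** Suppose an instance has $\mathrm{OPT}\ge1-a$ in the yes case and $\mathrm{OPT}\le1-a'$ in the no case, where $a'>a$. Add fresh dials for the first $k$ primes, where $k$ is minimal such that their product exceeds $H$.

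Start the original MDP with probability $\lambda=1/(2k)$. Otherwise, start at position $-H$ of a uniformly chosen fresh dial. Assign cost one to position $0$ of the fresh dials and to the original non-target states, and cost zero elsewhere. Set $w=1-\lambda+\lambda a$.

For $t<H$, one of the primes does not divide $H-t$. The expected cost is then at most $(1-\lambda)(1-1/k)+\lambda\le1-\lambda$. At time $H$, it equals $1-\lambda+\lambda f$, where $f$ is the probability of missing the target in the original MDP.

Thus yes instances are feasible. In no instances, every policy exceeds $w$ by at least $\lambda(a'-a)$ at time $H$.

### E.2 The Lower Bound under ETH

By sparsification (Impagliazzo, Paturi and Zane, 2001), ETH excludes time $2^{o(v)}$ for 3-CNF formulas whose numbers of variables and clauses are both at most $v$.

Take the first primes $q_1,\dots,q_k$, with $k$ minimal such that $\sum_i\lfloor\log_2q_i\rfloor\ge v$. Chebyshev's estimates give $q_k=O(v)$ and $\sum_iq_i=O(v^2/\log v)$.

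Assign at most $\lfloor\log_2q_i\rfloor$ variables to $q_i$, and read their values from the low-order bits of $t\bmod q_i$. By the Chinese remainder theorem, every assignment is encoded by some $1\le t<H$, where $H=1+\prod_iq_i$.

In the initial state, the policy may wait or move to a uniformly random clause state. There, an action claims residues of the current time for the at most three relevant primes. Only claims that satisfy the clause are available. One of the claimed residues is audited uniformly at random.

If the formula is satisfiable, then $\mathrm{OPT}=1$. Otherwise, every time encodes an assignment that falsifies some clause, so $\mathrm{OPT}\le1-1/(3v)$.

The instance has polynomial size and $n=O(v^2/\log v)$ states. Both facts remain true after Appendix E.1, which needs at most $k+1$ fresh dials. The gaps are inverse-polynomial and $\sqrt{n\log n}=O(v)$. This proves part 1.

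### E.3 PSPACE-completeness

For membership, guess a Markov policy one step at a time. Store only the time and the current law, and round so that each step adds $\ell_1$ error at most $\varepsilon/(4(H+1))$. This decides both promise problems in nondeterministic polynomial space, which equals PSPACE.

For hardness, we use two published results.

- Every PSPACE language has a polynomial-length public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir, 1992).
- Given the first $k$ primes and the residues of a nonnegative integer smaller than their product, its binary expansion is computable in logarithmic space (Chiu, Davida and Litow, 2001; Hesse, Allender and Barrington, 2002).

Split the interaction into $r$ one-bit rounds, each belonging to the prover or the verifier. Let the last prover bits give the gate values of the verifier's final computation. Acceptance is then a 3-CNF condition $\Psi$ on the transcript. Add dummy rounds so that $r$ is large and at least the length of $\Psi$. Put
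$$\alpha=2^{-r},\qquad S_j=\alpha^{-4(r-j+1)},\qquad H=S_1/\alpha^3.$$
Let $\theta_j(t)$ be the fractional part of $t/S_j$.

**Storing the transcript in the clock.** The MDP passes through one state per round.

- In a verifier round $j$, it advances with probability $\alpha/S_j$ at each step.
- In a prover round $j$, the policy may advance or stay. Each stay leads to an absorbing rejecting state with probability $\alpha/S_j$.

Let $t_j$ be the time at which round $j$ has just ended. In a verifier round, define the bit $y_j=\lfloor2\theta_j(t_j)\rfloor$. In a prover round, put $y_j=1$ if $\theta_j(t_j)\in[1/4,3/4)$, and $y_j=0$ otherwise.

Call $t$ *accepting* if the bits $\lfloor2\theta_j(t)\rfloor$ satisfy $\Psi$, and $\theta_j(t)\in[0,1/4)\cup[1/2,3/4)$ for every prover round $j$.

Under any policy, round $j$ lasts more than $S_j/\alpha^2$ steps with probability at most $e^{-1/\alpha}\le\alpha$. If all rounds end and none lasts that long, then $t_r-t_j\le\alpha S_j$ for every $j$.

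In a verifier round, conditionally on the past, $t_j\bmod S_j$ is within total variation $\alpha$ of uniform. Indeed, the ratio of any two of its probabilities is at least $1-\alpha$. Hence $\theta_j(t_j)$ lies within $\alpha$ below $1/2$ or $1$ with probability at most $3\alpha$.

Outside an event of probability $4r\alpha$, two conclusions follow whenever all rounds end. The final time $t_r$ encodes the verifier bits $y_j$. If $t_r$ is accepting, it also encodes the prover bits $y_j$.

In a yes instance, the policy follows the honest prover. It ends each prover round at phase $0$ or $1/2$, according to the required bit. This needs fewer than $S_j$ stays and risks rejection with probability at most $\alpha$. Thus $t_r$ is accepting and at most $2S_1/\alpha^2$ with probability at least $1-5r\alpha$.

In a no instance, consider the optimal acceptance probability of the interactive proof after the prefix $y_1,\dots,y_j$. It starts at no more than $1/2$. It cannot increase in a prover round, and its expectation increases by at most $\alpha$ in a verifier round. Hence, under every policy, the rounds end at an accepting time with probability at most $1/2+5r\alpha\le3/4$.

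**Reading the clock.** Take the first primes whose product exceeds $H$. Whether $t\le H$ is accepting can be decided from its residues in logarithmic space. Unrolling the configuration graph gives, in polynomial time, a layered branching program for this predicate. It has $\ell=\mathrm{poly}(r)$ layers, and each node queries one residue.

The MDP enters this program at time $t_r$. At layer $i$, the action claims the queried residue of $t_r$. With probability $1/(\ell+2-i)$, the claim is audited, with the known time offset $i-1$ added. Otherwise, the MDP follows the claimed edge. The two final states are absorbing, and the accepting one is a target.

Each layer is audited with probability $1/(\ell+1)$, and no audit occurs with probability $1/(\ell+1)$. If $t_r\le2S_1/\alpha^2$ is accepting, truthful claims reach the target with certainty. If $t_r$ is not accepting, every sequence of claims either contains a false claim or ends in rejection. The target is then missed with probability at least $1/(\ell+1)$. A run that is still in a round or inside the program at time $H$ also misses it.

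Therefore
$$\text{yes: }\ \mathrm{OPT}\ge1-5r2^{-r},\qquad \text{no: }\ \mathrm{OPT}\le1-\frac1{4(\ell+1)}.$$
For large $r$, this gap is inverse-polynomial. All numbers have polynomial binary length, so Gap-Value is PSPACE-hard. Appendix E.1 transfers the hardness to Gap-Safety, proving part 2.

### E.4 The Burst Allowance

Take one of these Gap-Safety instances, with $n$ states and gap $\varepsilon_0$. Its cost depends only on the state, and in no instances the violation occurs at time $H$.

Replace each state by a chain of $k$ copies with the same cost, and make the original transition from the last copy. Use the horizon $k(H+1)-1$. Yes instances remain feasible. In no instances, every policy has total excess at least $\varepsilon_0k$ on the last $k$ steps.

Set $\varepsilon=\varepsilon_0/2$. For a sufficiently large, polynomially bounded $k$,
$$\varepsilon k+(kn)^{1-\delta}\mathrm{poly}(1/\varepsilon)<\varepsilon_0k.$$
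An algorithm with the improved allowance would therefore return a policy on yes instances and report infeasibility on no instances. This would give $\mathrm P=\mathrm{PSPACE}$, proving part 3. ∎
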